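# Learning Functions of Few Boxes and Terms: Tight Bounds from Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicity automata yield polynomial-time exact learning algorithms for functions of logarithmically many terms or boxes [Beimel et al. 2000]. For DNF formulas the logarithmic bound was recently surpassed [Alman et al. 2025]. We show that for several neighboring classes it cannot be, assuming a pseudorandom generator with constant locality and polynomial stretch. The learner may use membership queries, equivalence queries, and arbitrary circuits as hypotheses. Under this assumption, and for parameters bounded by a polynomial in $N$, we obtain exact conditions for polynomial-time learnability:

—Unions of $t$ combinatorial boxes in $[N]^N$ are learnable iff $t=O(\log N)$.

—If no point lies in more than $s$ of the boxes, the unions are learnable iff $\sum_{i\le s}\binom ti$ is polynomially bounded. This is the rank bound of Beimel et al.

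—Majorities of $t$ monotone terms on $N$ variables, with repetitions allowed, are learnable iff $t=O(\log N)$.

—Products of $k$ Boolean functions, each an integer combination of $w\ge2$ terms, are learnable iff $w^k$ is polynomially bounded.

We also classify conjunctions of $t$ constraints on terms, for every finite set of constraint types. Such a class consists of bounded-width CNF formulas, or reduces to $O(t)$-term DNF, or is learnable iff $t=O(\log N)$.

*Key Words and Phrases:* Computational learning, membership queries, multiplicity automata, boxes, local pseudorandom generators

## 1. Introduction

Many learning algorithms are efficient only while some parameter of the target stays small. One would like to know whether such a boundary belongs to the algorithm or to the problem. We study this question in the *exact learning* model of Angluin [1988]. There the learner may ask for the value of the target at a point (a *membership query*), or for a point on which a hypothesis errs (an *equivalence query*).

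Beimel et al. [2000] showed that a function can be learned in this model in time polynomial in the rank of its Hankel matrix, which is the size of its smallest multiplicity automaton. They bounded this rank for many classes, and they exhibited classes for which it is large. Large rank, however, excludes only one method. We prove, under a cryptographic assumption, that several of their rank bounds mark the limit of every polynomial-time learner.

**1.1. Terms and Boxes.** DNF formulas with $t$ terms on $N$ variables are learnable in time $\mathrm{poly}(N,2^t)$ [Blum and Rudich 1995]. Automata extend this bound to arbitrary functions of $t$ terms [Kushilevitz 1997]. They also extend it to unions of $t$ *combinatorial boxes* [Beimel et al. 2000, Section 4.2]. A combinatorial box is a product of arbitrary subsets of the alphabet, so it is the natural notion of a term over many-valued attributes. Beimel et al. proved that $\omega(\log N)$ terms require superpolynomial automata.

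Nevertheless, Alman et al. [2025] learn $t$-term DNF in time $\mathrm{poly}(N)\cdot2^{\tilde O(\sqrt t)}$, which is polynomial for $t$ almost as large as $\log^2N$. It is natural to expect that the other logarithmic bounds can be improved too. Unions of boxes differ from DNF only in the alphabet. Majorities of terms also look promising, since the new algorithm is based on threshold functions.

**1.2. Hardness of Learning.** For learning from random examples alone, conditional hardness is known for DNF with $\omega(\log N)$ terms [Daniely and Shalev-Shwartz 2016] and even with $\omega(1)$ terms [Daniely and Vardi 2021]. Vardi [2026] gives hardness results from lattice assumptions. These results do not allow membership queries, and the algorithms above show that queries change the answer.

Angluin and Kharitonov [1995] use signatures to transfer the hardness of DNF to learners with membership queries (see also Attias et al. [2025]). Their transformation adds polynomially many terms to verify a signature. With padding, it gives hardness for $N^{\varepsilon}$ terms. To our knowledge, under assumptions of polynomial security, the range between $\log N$ and $N^{\varepsilon}$ was open both for unions of combinatorial boxes and for majorities of terms.

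**1.3. Our Results.** All our negative results assume a pseudorandom generator with constant locality and polynomial stretch (Assumption 2.2). All parameters are polynomially bounded in $N$.

*1.3.1. Results on Boxes.* Consider $t$ combinatorial boxes over an alphabet of size $N$, such that no point lies in more than $s$ of them. The target accepts the points that lie in at least $\theta$ of the boxes. Provided that the dimension tends to infinity, however slowly, this class is learnable in polynomial time if and only if

$$\sum_{i=\theta}^{s}\binom ti=N^{O(1)}.$$

For $\theta=1$ the sum is the bound in Theorem 4.4 of Beimel et al. That theorem is therefore optimal for combinatorial boxes throughout its range of parameters. In particular, unions of $t$ boxes have no $\mathrm{poly}(N)\cdot2^{o(t)}$ algorithm, so the speedup for DNF does not extend to large alphabets.

*1.3.2. Results on Terms.* The speedup also fails over the Boolean alphabet if the OR gate is replaced by a majority gate, even when the terms are monotone. More generally, for $\theta\ge t/2$, the functions "at least $\theta$ of $t$ terms are true" are learnable iff $\binom t\theta$ is polynomially bounded. Terms may be repeated.

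We then consider conjunctions of $t$ constraints, each of which applies a predicate from a fixed finite set to terms. Two special cases reduce to bounded-width CNF and to DNF. In every other case the class is learnable iff $t=O(\log N)$.

*1.3.3. Results on Products.* We show that the bound $w^k$ for a product of $k$ functions of rank $w\ge2$ is optimal in the same sense. So is the resulting bound for decision trees with low-rank queries. The logarithmic fan-in for products of sums of univariate functions is optimal over $\mathrm{GF}(p)$, when $p\to\infty$ and $p=O(\log N)$. These are converses to Theorem 4.10, Corollary 4.12 and Corollary 4.11 of Beimel et al., respectively.

*1.3.4. Techniques.* We arrange a local generator in a tree of constant depth, following Goldreich et al. [1986]. The input of the target lists the constantly many addresses used in computing one output bit. These addresses are independent of the seed, so the learner may see them. Their consistency is a matter of $O(\log N)$ equations between bits, and each equation costs only two boxes, because a box can test an arbitrary property of an address. A further constant number of boxes compute the output bit. Writing the addresses in other bases gives the whole tradeoff.

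Several ingredients come from earlier work. Making the target uninformative outside a checkable set is the idea of Angluin and Kharitonov [1995]. The expression of a local predicate by constantly many wide terms, and the encoding in Section 3.1, are from Daniely and Vardi [2021]. Applebaum and Raykov [2016] and Oliveira et al. [2019] also regard the output of a local generator as a truth table. The digit-by-digit cover of inequality with bounded overlap appears in Alon [1997].

*1.3.5. Limitations.* Some assumption is needed, since all these classes are learnable if $\mathrm P=\mathrm{NP}$ [Bshouty et al. 1996]. Our theorems locate the boundary of polynomial time. They do not give a lower bound of $2^{\Omega(t)}$ for $t$ far above $\log N$. They also do not determine the boundary for Boolean DNF or for unions of geometric boxes.

**1.4. Organization.** Section 2 fixes the model and the assumption. Section 3 gives the construction used in all the lower bounds. Section 4 collects the upper bounds, and Section 5 proves the matching lower bounds.

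## 2. Background

**2.1. Multiplicity Automata.** Let $[N]=\{0,\dots,N-1\}$. A *box* in $\Sigma^n$ is a product $S_1\times\dots\times S_n$, specified by arbitrary sides $S_i\subseteq\Sigma$. We identify sets with their indicator functions. A *term* is a conjunction of literals, possibly empty or contradictory. It is *monotone* if it has no negated variable. Lists of boxes or terms may contain repetitions, and boxes may be empty.

For a field $\mathcal K$ and $f:\Sigma^n\to\mathcal K$, let $r_{\max}(f)$ be the largest rank, over $0\le i\le n$, of the matrix $(f(xy))_{x\in\Sigma^i,\,y\in\Sigma^{n-i}}$. We use automata only through the following result.

**Theorem 2.1** [Beimel et al. 2000, Corollary 3.4, Theorems 4.1 and 4.10].

(a) *The function $f$ can be learned exactly with $\mathrm{poly}(n,|\Sigma|,r_{\max}(f))$ queries and field operations.*

(b) *If $f$ is a linear combination of $R$ products of univariate functions, then $r_{\max}(f)\le R$.*

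(c) $r_{\max}(fg)\le r_{\max}(f)\,r_{\max}(g)$.

**2.2. The Learning Model.** A class is a sequence $\mathcal C=(\mathcal C_N)$, where the functions in $\mathcal C_N$ share a domain whose points have $\mathrm{poly}(N)$ bits. The class is *learnable* if a randomized algorithm with membership and equivalence queries finds, in time $\mathrm{poly}(N)$ and with probability at least $2/3$, a hypothesis equivalent to the target. The learner is given the parameters of the class. Hypotheses are arbitrary circuits.

Our lower bounds hold even for an easier task. The learner may be nonuniform, may also draw random labeled examples from an arbitrary fixed distribution, and need only achieve error $1/4$ under that distribution. In particular, they apply to PAC learning with membership queries.

**2.3. Local Generators.** A sequence of distributions is *pseudorandom* if every polynomial-size circuit family has negligible advantage in distinguishing it from uniform.

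**Assumption 2.2.** *There are constants $d_0$ and $\varepsilon>0$, and functions from $\nu$ bits to $\lceil\nu^{1+\varepsilon}\rceil$ bits for $\nu=1,2,\dots$, such that each output bit depends on at most $d_0$ input bits, and the output on a uniform input is pseudorandom.*

This is a standard assumption in cryptography [Ishai et al. 2008; Jain et al. 2021]. For candidates and evidence, see Goldreich [2000] and Applebaum and Kachlon [2019]. It asks for just one secure generator, so it is unaffected by attacks on specially designed expanders [Hair and Sahai 2026].

Composing the generator with itself a constant number of times, and truncating, gives a pseudorandom generator

$$G:\{0,1\}^\nu\to\{0,1\}^{\Omega},\qquad \Omega=[\nu]\times[\nu],$$

of some constant locality $d$. For $\omega\in\Omega$ we write

$$G(z)_\omega=Q_\omega\big(z_{\Gamma_1(\omega)},\dots,z_{\Gamma_d(\omega)}\big),$$

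where $Q_\omega:\{0,1\}^d\to\{0,1\}$ and $\Gamma_i(\omega)\in[\nu]$.

## 3. The Construction

Fix a constant $c\ge2$, and let $\nu=\lfloor N^{1/3}\rfloor$. Throughout, $N$ is sufficiently large in terms of $c$. The construction has three steps.

(1) *The hidden function.* For $a\in[\nu]$, let $G^a(z)=(G(z)_{(a,v)})_{v\in[\nu]}$. Given a seed $z$ and $x\in[\nu]^c$, put $z^0=z$ and $z^i=G^{x_i}(z^{i-1})$. Let $F_z(x)$ be bit number $0$ of $z^c$.

(2) *The domain.* Let $V$ be the set of strings over $\{1,\dots,d\}$ of length less than $c$, viewed as a tree with root $\epsilon$. Define the constants

$$D=|V|,\qquad E=2^{2^dD}.$$

A *point* is a tuple $(\omega_u)_{u\in V}\in\Omega^V$. We write $\omega_u=(a_u,v_u)$.

(3) *The equations.* A point is *legal* if

- (i) $v_\epsilon=0$;
- (ii) $a_u=a_{u'}$, where $u'=1^{|u|}$, for every $u\ne\epsilon$;
- (iii) $v_{ui}=\Gamma_i(\omega_u)$ for every $ui\in V$;
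- (iv) $a_u=a_u$ and $v_u=v_u$ for every $u$.

The equations (iv) are vacuous for now and will matter in Section 3.1. There are $4D-1$ equations, and we repeat one to have $4D$. Each equates a function of one coordinate with a function of one coordinate (possibly the same one), both with values in $[\nu]$. None depends on $z$.

**Claim 3.1.** *For uniform $z$, the truth table of $F_z$ is pseudorandom.*

*Proof.* For $0\le i\le c$, form a table by choosing the strings $z^i$ independently and uniformly for the $\nu^i$ prefixes $(x_1,\dots,x_i)$, and computing the later strings as in Step (1). For $i=0$ this is the table of $F_z$, and for $i=c$ it is uniform. We pass from $i$ to $i+1$ by replacing $\nu^i$ outputs of $G$ on independent seeds by uniform strings, one at a time. There are polynomially many replacements, and every table is computable by a polynomial-size circuit. Hence the total advantage of a distinguisher is negligible. □

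**Claim 3.2.** *There is a bijection $x\mapsto\omega(x)$, independent of $z$, from $[\nu]^c$ to the legal points. For every $z$ there is a set $H_z\subseteq\Omega^V$ such that*

(a) *$H_z$ and its complement are each a union of at most $E$ disjoint boxes;*

(b) *$H_z(\omega(x))=F_z(x)$ for all $x$.*

*Proof.* The equations (ii) say that $a_u=x_{c-|u|}$ for some $x\in[\nu]^c$. Given $x$, the equations (i) and (iii) determine every $v_u$, from the root downward. This is the bijection.

Color the values $\omega\in\Omega$ of coordinate $u$ by the bit $G(z)_\omega$ if $u$ is a leaf, and by the predicate $Q_\omega$ otherwise. For any point, define bits $\beta_u$ from the leaves upward:

$$\beta_u=G(z)_{\omega_u}\ \text{ at a leaf},\qquad \beta_u=Q_{\omega_u}(\beta_{u1},\dots,\beta_{ud})\ \text{ elsewhere}.$$

Let $H_z$ be the set of points with $\beta_\epsilon=1$. Membership in $H_z$ depends only on the vector of colors. There are at most $E$ such vectors, and the points with a given vector form a box. This proves (a).

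For (b), we show that at the point $\omega(x)$ the bit $\beta_u$ is bit $v_u$ of $z^{c-|u|}$. At a leaf, $\beta_u=G(z)_{(x_1,v_u)}$, which is bit $v_u$ of $z^1$. At an inner node, induction and (iii) show that $\beta_{ui}$ is bit $\Gamma_i(\omega_u)$ of $z^{c-|u|-1}$. Therefore $\beta_u=G(z^{c-|u|-1})_{\omega_u}$, which is bit $v_u$ of $z^{c-|u|}$. At the root, (i) gives $\beta_\epsilon=F_z(x)$. □

We next express the equations by boxes. Choose a base $B\ge2$ and a length $L$ with $B^L\ge\nu$, and compare the two sides of every equation digit by digit. This gives

$$K=4DL$$

*digit equations*, which hold simultaneously exactly at the legal points. A digit equation $e$ has the form $\varphi(\omega_u)=\psi(\omega_{u'})$ with $\varphi,\psi:\Omega\to[B]$. For $\sigma\in[B]$ define the boxes

$$\begin{aligned}
S^{=}_{e,\sigma}&=\{\varphi(\omega_u)=\sigma,\ \psi(\omega_{u'})=\sigma\},\\
S^{\ne}_{e,\sigma}&=\{\varphi(\omega_u)=\sigma,\ \psi(\omega_{u'})\ne\sigma\},\\
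S^{-}_{e,\sigma}&=\{\varphi(\omega_u)\ne\sigma,\ \psi(\omega_{u'})\ne\sigma\}.
\end{aligned}$$

Each of these three families has $KB$ boxes.

**Claim 3.3.** *A point that violates exactly $m$ digit equations lies in $K-m$ of the boxes $S^=_{e,\sigma}$, lies in $m$ of the boxes $S^{\ne}_{e,\sigma}$, and lies outside $K+m$ of the boxes $S^-_{e,\sigma}$.*

*Proof.* A satisfied equation contributes $1,0,1$ to the three counts. A violated equation contributes $0,1,2$. □

The next definition says what a class must do to be hard.

**Definition 3.4.** The set $\mathcal C_N$ *hides $F$* if there are targets $f_z\in\mathcal C_N$, one for each seed, and a map $\mathrm{enc}$ and a circuit (the *simulator*), both independent of $z$, such that

(a) $f_z(\mathrm{enc}(x))=F_z(x)$ for all $x\in[\nu]^c$;

(b) given any input $y$ and the truth table of $F_z$, the simulator outputs $f_z(y)$.

**Theorem 3.5.** *Suppose that for every constant $c\ge2$ there are infinitely many $N$ for which $\mathcal C_N$ hides $F$, with simulators whose size is bounded by a polynomial that may depend on $c$. Then, under Assumption 2.2, $\mathcal C$ is not learnable.*

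*Proof.* Suppose that a learner runs in time $N^\kappa$ for an integer $\kappa$, so that its hypotheses have at most $N^\kappa$ bits. Take $c=3\kappa+3$. Then $\nu^c=\Omega(N^{\kappa+1})$.

For each $N$ in the hypothesis we build a distinguisher. Given a table $\tau:[\nu]^c\to\{0,1\}$, it runs the learner for at most $N^\kappa$ steps as follows.

- A membership query is answered by the simulator, using $\tau$.
- A random example is $(\mathrm{enc}(x),\tau(x))$ for uniform $x$.
- On an equivalence query $h$, it searches for an $x$ with $h(\mathrm{enc}(x))\ne\tau(x)$ and returns $\mathrm{enc}(x)$. If there is no such $x$, it stops the learner and takes $h$ as the output.

The distinguisher accepts if there is an output $h$, and $h(\mathrm{enc}(x))=\tau(x)$ for at least $3/4$ of all $x$. Since $c$ is constant, the distinguisher has polynomial size.

Suppose that $\tau=F_z$. Then every answer is correct for the target $f_z$, and an early stop leads to acceptance. So the acceptance probability is at least $2/3-o(1)$, where the $o(1)$ allows for sampling $x$ with fair coins.

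Suppose that $\tau$ is uniform. By Hoeffding's inequality, a fixed $h$ passes the final test with probability at most $\exp(-\nu^c/8)$. There are fewer than $2^{N^\kappa+1}$ possible hypotheses, so the acceptance probability is $o(1)$.

After fixing the coins, we have circuits with constant advantage for infinitely many $\nu$. This contradicts Claim 3.1. □

**3.1. The Case of Boolean Domains.** Introduce a variable $y_{u,\omega}$ for each $u\in V$ and $\omega\in\Omega$. This uses $D\nu^2=o(N)$ of the $N$ variables. An assignment $y$ defines the sets

$$Z_u=\{\omega: y_{u,\omega}=0\}.$$

Call $y$ *degenerate* if some $Z_u$ is empty. Call it *legal* if $Z_u=\{\omega(x)_u\}$ for some $x$ and all $u$. In that case $y$ *encodes* $x$.

With a box $S$ that has sides $S_u$, and with a node $u$, we associate the monotone terms

$$T_S=\bigwedge_{u\in V}\ \bigwedge_{\omega\notin S_u}y_{u,\omega},\qquad O_u=\bigwedge_{\omega\in\Omega}y_{u,\omega}.$$

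The term $T_S$ is true iff $Z_u\subseteq S_u$ for all $u$, and $O_u$ is true iff $Z_u$ is empty. If $y$ encodes $x$, then $T_S(y)=S(\omega(x))$.

Write $T^=_{e,\sigma}$ and $T^-_{e,\sigma}$ for the terms of the boxes $S^=_{e,\sigma}$ and $S^-_{e,\sigma}$. Let $\pi(y)$ be the number of true terms $T^=_{e,\sigma}$, and let $\mu(y)$ be the number of false terms $T^-_{e,\sigma}$. Neither count depends on $z$.

**Claim 3.6.** *If $y$ is not degenerate, then $\pi(y)\le K\le\mu(y)$. Each of these inequalities is an equality iff $y$ is legal.*

*Proof.* For a digit equation $e$, let $I_e=\varphi(Z_u)\cup\psi(Z_{u'})$, which is nonempty. The term $T^=_{e,\sigma}$ is true iff $I_e=\{\sigma\}$, and $T^-_{e,\sigma}$ is false iff $\sigma\in I_e$. Thus $\pi(y)$ counts the equations with $|I_e|=1$, and $\mu(y)=\sum_e|I_e|$. This gives the inequalities, with equality iff every $I_e$ is a singleton.

The sets $I_e$ that come from (iv) are all singletons iff every $Z_u$ is a singleton. Given that, the remaining sets $I_e$ are all singletons iff the resulting point satisfies (i)–(iii). □

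## 4. Positive Results

We consider five families of classes. Their parameters are polynomially bounded functions of $N$.

- $\mathrm{BOX}(t,s,\theta)$, for $1\le\theta\le s\le t$: the functions on $[N]^n$ that accept the points lying in at least $\theta$ of $t$ boxes, where no point lies in more than $s$ of the boxes.
- $\mathrm{THR}(t,\theta)$, for $1\le\theta\le t$: the functions on $\{0,1\}^N$ that accept when at least $\theta$ of $t$ terms are true.
- $\mathrm{CON}_\Delta(t)$, for a fixed finite set $\Delta$ of Boolean predicates: the conjunctions of at most $t$ constraints $\rho(T_1,\dots,T_r)$, where $\rho\in\Delta$ and the $T_i$ are terms on $\{0,1\}^N$.
- $\mathrm{PROD}(k,w)$: the products of at most $k$ functions $\{0,1\}^N\to\{0,1\}$, each an integer linear combination of at most $w$ terms.
- $\mathrm{SUM}_p(t)$, for a prime $p$: the products of at most $t$ functions $[N]^N\to\mathrm{GF}(p)$, each a sum of univariate functions.

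The next theorem uses only the arguments of Beimel et al. We state it in the form that Section 5 matches.

**Theorem 4.1.** *Each class below is learnable if the accompanying quantity is polynomially bounded.*

(1) $\mathrm{BOX}(t,s,\theta)$*, with* $\sum_{i=\theta}^s\binom ti$.

(2) $\mathrm{THR}(t,\theta)$ *for $\theta\ge t/2$, with* $\binom t\theta$.

(3) $\mathrm{CON}_\Delta(t)$ *and* $\mathrm{SUM}_p(t)$*, with* $2^t$.

(4) $\mathrm{PROD}(k,w)$*, with* $w^k$.

*Proof.* We bound $r_{\max}$ and apply Theorem 2.1. The field is $\mathrm{GF}(p)$ for $\mathrm{SUM}_p$ and $\mathrm{GF}(2)$ otherwise.

For (1), expand the threshold function as a multilinear polynomial in its $t$ inputs. It vanishes on all inputs of weight below $\theta$, so it has no monomial of degree below $\theta$. After substituting the boxes, every monomial is a box, and those of degree above $s$ are empty. Theorem 2.1(b) now applies. The same argument with $s=t$ gives (2), since $\sum_{i\ge\theta}\binom ti\le t\binom t\theta$ for $\theta\ge t/2$.

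A function in $\mathrm{CON}_\Delta(t)$ is a multilinear polynomial in $O(t)$ terms, and hence a combination of $2^{O(t)}$ terms. A sum of univariate functions has $r_{\max}\le2$, and a factor in $\mathrm{PROD}(k,w)$ has $r_{\max}\le w$. Theorem 2.1(c) completes (3) and (4). □

For two kinds of sets $\Delta$ one can do better. Call a predicate *negative* if it is a conjunction of unnegated variables and of clauses in which all variables are negated. The constant predicates count as negative.

**Theorem 4.2.** *If all predicates in $\Delta$ are monotone, then $\mathrm{CON}_\Delta(t)$ is learnable for every $t$. If all are negative, then it can be learned in time $\mathrm{poly}(N)\cdot2^{\tilde O(\sqrt t)}$.*

*Proof.* Let $r$ bound the arities in $\Delta$. A monotone predicate is a conjunction of positive clauses, and a disjunction of at most $r$ terms is an $r$-CNF by distributivity. So in the first case the target is an $r$-CNF. These are learnable in time $N^{O(r)}$ [Valiant 1984; Angluin 1988].

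In the second case the target is $T_0\wedge\neg g$, where $T_0$ is a term and $g$ is a DNF with $O(t)$ terms. We use Theorem 1 of Alman et al. [2025]: $t$-term DNF is exactly learnable from membership and equivalence queries, by a randomized algorithm, in time $\mathrm{poly}(N)\cdot2^{\tilde O(\sqrt t)}$.

An equivalence query on the constant $0$ either finishes or returns a positive example. Let $T$ be the term satisfied by that example alone, so that $T$ contains all literals of $T_0$. On the subcube $T$, the complement of the target is a DNF with $O(t)$ terms. Run the cited algorithm on this subcube, and present each of its hypotheses $h$ as $T\wedge\neg h$.

A counterexample inside the subcube is passed to the algorithm. A counterexample outside it is a positive example. In that case we delete from $T$ the literals that it violates, none of which belongs to $T_0$, and start a new run. We also start a new run if the current one fails or exceeds its time bound. With constant probability, a run either finishes or shortens $T$. Hence $O(N)$ runs suffice with probability $2/3$. □

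## 5. Negative Results

In each proof we fix $c$ and show that the class hides $F$ for infinitely many $N$. Theorem 3.5 then gives the result. We first show how to choose the base when a binomial coefficient is large.

**Lemma 5.1.** *Let $A,b$ be positive integers and $N\ge2$. Suppose that $1\le j\le t/2$, that $t\le N^b$, and that $\binom tj\ge N^{16Ab}$. Then there are integers $B\ge2$ and $L\ge1$ with*

$$B^L\ge N,\qquad AL\le j,\qquad ALB\le t/2.$$

*Proof.* Since $\binom tj\le N^{bj}$, we have $j\ge16A$. Take $B=\lfloor t/j\rfloor$ and $L=\lfloor j/(2A)\rfloor\ge j/(4A)$. The last two inequalities are immediate. The first follows from

$$N^{16A}\le\binom tj\le(3t/j)^j\le\big(3(B+1)\big)^j\le B^{4j}\le B^{16AL}.\qquad\square$$

Fix $b$ with $t\le N^b$. We apply the lemma with the constants

$$W=D+E,\qquad A=W(4D+1),\qquad\gamma=16Ab.$$

Since $K=4DL$, the resulting digit equations satisfy

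$$W(K+1)\le j,\qquad W(KB+1)\le t/2.\tag{1}$$

**5.1. Classes of Boxes.**

**Theorem 5.2.** *Let $n\to\infty$. Under Assumption 2.2, if $\sum_{i=\theta}^s\binom ti$ is not polynomially bounded, then $\mathrm{BOX}(t,s,\theta)$ is not learnable.*

*Proof.* It suffices to construct the boxes in $\Omega^V$. For large $N$ we can read the first $D$ coordinates of $[N]^n$ through a fixed surjection $[N]\to\Omega$ and ignore the others. Preimages of boxes are boxes, with the same overlaps.

The sum has at most $N^b$ summands. Hence, for infinitely many $N$, some $i$ with $\theta\le i\le s$ satisfies $\binom ti\ge N^{2\gamma}$. Fix such an $N$. Write $H_z$ as a union of exactly $E$ disjoint boxes, adding empty ones if necessary. There are three cases. In each, (1) ensures that the numbers of added boxes are nonnegative.

*Case 1: $\binom t\theta\ge N^\gamma$ and $\theta\le t/2$.* Apply Lemma 5.1 with $j=\theta$. Take the boxes $S^=_{e,\sigma}$ and the boxes of $H_z$. By Claim 3.3, a point lies in at most $K+1$ of them, with equality iff it is legal and belongs to $H_z$. Add $\theta-K-1$ copies of the whole space, and then empty boxes up to a total of $t$. No point lies in more than $\theta\le s$ boxes. The target accepts exactly the legal points of $H_z$.

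*Case 2: $\binom t\theta\ge N^\gamma$ and $\theta>t/2$.* Apply Lemma 5.1 with $j=t-\theta$. Take the boxes $S^-_{e,\sigma}$ and the boxes of $H_z$. A point lies outside at least $K+E-1$ of them, with equality iff it is legal and belongs to $H_z$. Add $j-(K+E-1)$ empty boxes, and then copies of the whole space up to a total of $t$. Every point misses at least $j$ boxes, and so lies in at most $\theta$. Again the target accepts exactly the legal points of $H_z$.

*Case 3: $\binom t\theta<N^\gamma$.* By unimodality of the binomial coefficients, $\theta<\lfloor t/2\rfloor$. Replacing $i$ by $\min(i,\lfloor t/2\rfloor)$, we may assume that $\theta<i\le t/2$. Put $j=i-\theta$. Then $1\le j\le(t-\theta)/2$, and

$$\binom{t-\theta}{j}\ge\binom ti\Big/\binom t\theta\ge N^\gamma.$$

Apply Lemma 5.1 with $t-\theta$ in place of $t$. Take the boxes $S^{\ne}_{e,\sigma}$ and the boxes of $H_z$. A point lies in at most $K+1\le j$ of them, and it lies in at least one iff it is illegal or belongs to $H_z$. Add $\theta-1$ copies of the whole space, and then empty boxes up to a total of $t$. No point lies in more than $\theta-1+j\le s$ boxes. The target accepts the illegal points and the legal points of $H_z$.

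In every case the target equals $F_z(x)$ at $\omega(x)$, and it takes a known constant value at the illegal points. The simulator tests the equations and, at a legal point, reads off $x$ and consults the table. So the class hides $F$. □

**Corollary 5.3.** *Let $n\to\infty$. Under Assumption 2.2, unions of $t$ combinatorial boxes in $[N]^n$ are learnable iff $t=O(\log N)$. If no point lies in more than $s$ boxes, they are learnable iff $\sum_{i\le s}\binom ti$ is polynomially bounded.*

*Proof.* Take $\theta=1$ in Theorems 4.1 and 5.2. For the first statement, take $s=t$. □

For example, with $t=\lceil\log^2N\rceil$ boxes, the condition is $s=O(\log N/\log\log N)$. The dimension has to be unbounded, since otherwise the whole domain has polynomial size.

**5.2. Thresholds of Terms.** Boolean domains present an additional difficulty. A degenerate assignment makes extra terms true, and these can compensate for violated equations. The number of extra terms may depend on the seed. We use repetitions to make the threshold insensitive to that number.

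**Theorem 5.4.** *Under Assumption 2.2, if $\binom t\theta$ is not polynomially bounded, then $\mathrm{THR}(t,\theta)$ is not learnable, even when all terms are monotone.*

*Proof.* There are infinitely many $N$ with $\binom t\theta\ge N^\gamma$. Fix one, and apply Lemma 5.1 with $j=\min(\theta,t-\theta)$. We pad with two terms: the empty term $\top$, and $\bot=\bigwedge_uO_u$. The term $\bot$ is false unless every $Z_u$ is empty.

Form a *secret list* of exactly $W$ terms. It consists of the terms $T_S$ for the boxes $S$ of $H_z$, the $D$ terms $O_u$, and copies of $\bot$ if needed. Let $h(y)\in\{0,\dots,W\}$ be the number of true terms in this list. Then

$$h(y)\ge1\ \text{ if $y$ is degenerate},\qquad h(y)=F_z(x)\ \text{ if $y$ encodes $x$}.\tag{2}$$

In the two cases below, (1) ensures that the padding is possible. We first consider assignments on which $\bot$ is false.

*Case 1: $\theta\le t/2$.* Take the secret list, $W$ copies of every $T^=_{e,\sigma}$, and $\theta-WK-1$ copies of $\top$. Add copies of $\bot$ up to a total of $t$. The target accepts iff $W\pi(y)+h(y)\ge WK+1$. Since $0\le h(y)\le W$, this means that

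$$\pi(y)>K,\quad\text{or}\quad\pi(y)=K\text{ and }h(y)\ge1.$$

By (2), a degenerate $y$ is accepted iff $\pi(y)\ge K$.

*Case 2: $\theta>t/2$.* Take the secret list, $W$ copies of every $T^-_{e,\sigma}$, and $j-(WK+W-1)$ copies of $\bot$. Add copies of $\top$ up to a total of $t$. The target accepts iff at most $j$ terms are false, that is, iff $W\mu(y)+W-h(y)\le WK+W-1$. This means that

$$\mu(y)<K,\quad\text{or}\quad\mu(y)=K\text{ and }h(y)\ge1.$$

By (2), a degenerate $y$ is accepted iff $\mu(y)\le K$.

If $\bot$ is true, then all terms are true and the target accepts. So in both cases the value at a degenerate assignment is computable without $z$. By Claim 3.6, an assignment that is neither degenerate nor legal is rejected. By Claim 3.6 and (2), an assignment that encodes $x$ has value $F_z(x)$. These rules define a polynomial-size simulator, and so the class hides $F$. □

**Corollary 5.5.** *Under Assumption 2.2, majorities of $t$ monotone terms are learnable iff $t=O(\log N)$. Neither these majorities nor unions of $t$ combinatorial boxes in $[N]^N$ can be learned in time $\mathrm{poly}(N)\cdot2^{o(t)}$.*

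*Proof.* The first statement follows from Theorems 4.1 and 5.4 with $\theta=\lfloor t/2\rfloor+1$.

For the second, suppose that the running time is $\mathrm{poly}(N)\cdot2^{g(t)}$ with $g(t)=o(t)$. For large $N$, let $t(N)$ be the largest $t\le N$ with $g(t)\le\log N$. Then $t(N)=\omega(\log N)$, while the running time is polynomial. This contradicts the first statement or Corollary 5.3. □

**5.3. Conjunctions of Constraints.** The two cases of Theorem 4.2 turn out to be the only ones in which more than logarithmically many constraints can be handled.

**Theorem 5.6.** *Suppose that $\Delta$ contains a predicate that is not monotone and a predicate (possibly the same one) that is not negative. Under Assumption 2.2, $\mathrm{CON}_\Delta(t)$ is learnable iff $t=O(\log N)$.*

*Proof.* Theorem 4.1 gives one direction. For the other, we first show that for every term $T$ and literal $\lambda$, each of $\neg T$ and $\lambda\to T$ is a single constraint.

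Let $\rho$ be non-monotone. It accepts some tuple $\alpha$ with $\alpha_i=0$, and rejects the tuple obtained by setting coordinate $i$ to $1$. Put $T$ in position $i$ and the constants of $\alpha$ elsewhere. This gives $\neg T$.

Now let $\rho$ not be negative. In particular it is satisfiable. Let $J$ be the set of coordinates that equal $1$ in every accepted tuple. Suppose that the accepted tuples were closed under changing a $1$ to a $0$ outside $J$. Then $\rho$ would be the conjunction of the variables in $J$ with a nonincreasing function of the others, and so it would be negative.

Hence there are $i\notin J$ and an accepted tuple $\alpha$ with $\alpha_i=1$ that becomes rejected when coordinate $i$ is set to $0$. Since $i\notin J$, there is also an accepted tuple $\alpha'$ with $\alpha'_i=0$. Put $\lambda\wedge T$ in position $i$. In each position $m\ne i$, put the member of $\{0,1,\lambda,\neg\lambda\}$ that equals $\alpha_m$ when $\lambda$ is true and $\alpha'_m$ when $\lambda$ is false. The constraint holds when $\lambda$ is false, and it equals $T$ when $\lambda$ is true. This gives $\lambda\to T$.

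Take $B=2$ and $L=\lceil\log_2\nu\rceil$, and introduce a new variable $\xi_e$ for each digit equation. Let $S$ range over the boxes of the complement of $H_z$, and define

$$f_z=\bigwedge_e\Big[(\xi_e\to T^=_{e,1})\wedge(\neg\xi_e\to T^=_{e,0})\Big]\ \wedge\ \bigwedge_u\neg O_u\ \wedge\ \bigwedge_S\neg T_S.\tag{3}$$

The first two groups of constraints do not depend on $z$. By Claim 3.6, they hold iff $y$ encodes some $x$ and each $\xi_e$ is the common value of the two sides of $e$. In that case the third group equals $F_z(x)$. Thus these targets hide $F$.

They have at most $2K+D+E=O(\log N)$ constraints. If $t\ne O(\log N)$, they belong to $\mathrm{CON}_\Delta(t)$ for infinitely many $N$. □

For example, the theorem applies to systems of equations $T=T'$ between terms, and to systems of implications $T\to T'$.

**5.4. Classes of Products.**

**Theorem 5.7.** *Let $w\ge2$. Under Assumption 2.2, $\mathrm{PROD}(k,w)$ is learnable iff $w^k$ is polynomially bounded.*

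*Proof.* By Theorem 4.1, only hardness remains. For those $N$ with $w=2$, use the targets (3). Each of their constraints is a combination of two terms, because $\neg T=1-T$ and $(\lambda\to T)=\neg\lambda+\lambda T$.

For those $N$ with $w\ge3$, take $B=w-1$ and $L=\lceil\log\nu/\log B\rceil$. For a digit equation $e$ on coordinates $u,u'$, put

$$g_e=\sum_{\sigma\in[B]}T^=_{e,\sigma}-B\cdot O_uO_{u'}.$$

If $Z_u$ and $Z_{u'}$ are both empty, then $g_e=0$. Otherwise the last term is false and at most one summand is true. So $g_e$ is a Boolean function, and it is a combination of $w$ terms. Let

$$f_z=\prod_eg_e\ \prod_u(1-O_u)\ \prod_S(1-T_S),$$

with $S$ as in (3). By Claim 3.6, this is $F_z(x)$ if $y$ encodes $x$, and it is $0$ if $y$ is illegal. So these targets hide $F$.

Since $w$ is polynomially bounded, in both cases there are $O(L)=O(\log N/\log w)$ factors. If $w^k$ is not polynomially bounded, this number is at most $k$ for infinitely many $N$. □

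A product of $k$ Boolean functions is a decision tree of depth $k$ with $k+1$ leaves. Here each query has $r_{\max}\le w$ over every field. Under Assumption 2.2, the condition $(w+1)^k=\mathrm{poly}(N)$ in Corollary 4.12 of Beimel et al. is therefore necessary for $w\ge2$.

Our last result is a converse to their Corollary 4.11.

**Theorem 5.8.** *Let $p\to\infty$ and $p=O(\log N)$. Under Assumption 2.2, $\mathrm{SUM}_p(t)$ is learnable iff $t=O(\log N)$.*

*Proof.* Again only hardness remains. As in Theorem 5.2, we may work in $\Omega^V$. Take $B=2$ and $L=\lceil\log_2\nu\rceil$, and let $N$ be large enough that $p>D$. Write each digit equation $e$ as $\varphi(\omega_u)=\psi(\omega_{u'})$, let $S$ be as in (3), and define

$$f_z=\prod_e\big(\varphi(\omega_u)+\psi(\omega_{u'})-1\big)^2\ \prod_S\Big(\sum_{u\in V}\mathbf 1[\omega_u\notin S_u]\Big)^{p-1}.$$

The square belonging to $e$ is $1$ if $e$ holds and $0$ otherwise. Since $p>D$, the power belonging to $S$ is $0$ inside $S$ and $1$ outside it. Thus $f_z(\omega(x))=F_z(x)$, and $f_z$ vanishes at the illegal points. So these targets hide $F$.

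They are products of at most $2K+(p-1)E=O(\log N)$ sums of univariate functions. If $t\ne O(\log N)$, they belong to $\mathrm{SUM}_p(t)$ for infinitely many $N$. □
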